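# A Short Proof of the Performance Bounds for the Distributed Subgradient Method under I.I.D. Communication Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give a short proof of the bounds of Matei and Baras for the constant-stepsize multi-agent subgradient method. The weight matrices are i.i.d., symmetric and stochastic, with positive diagonals and jointly connected graphs. The local costs are convex with bounded subgradients, and their sum has a minimizer. We show that one scalar random recursion dominates, on every sample path, both the disagreement among the agents and the error caused by the stepsize. Its first moment bounds the expected cost. Under quadratic growth and the original restriction on the stepsize, its first two moments give the rate and the region of convergence. The constants are no larger than those originally stated.

## I. INTRODUCTION

In distributed optimization, a group of agents minimizes a sum of convex functions, each known to one agent only. In the method of Nedić and Ozdaglar [1], every agent averages its estimate with those of its neighbors and takes a local subgradient step. Lobel and Ozdaglar [2] analyzed this method over random networks. Matei and Baras [3] bounded its performance in terms of the distribution of an i.i.d. random graph; longer treatments are [4], [5]. The main result of [3] consists of a bound on the expected cost (Corollary 4.1) and, under quadratic growth, a rate and a region of convergence for the estimates (Corollary 4.2).

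The argument in [3] expands the disagreement as a sum of random transition matrices applied to past subgradients. It estimates the first, second and mixed moments of these matrices. It then analyzes the average estimate as an $\epsilon$-subgradient iteration and transfers the conclusions to the agents.

Later analyses of related models either use the same expansion [6], or obtain a mean-square recursion from Young's inequality [7], [8]. The closest to ours is that of Jakovetić, Bajović, Sahu and Kar [7, Lemma 3.4], which starts from a pathwise inequality with a random contraction factor. Contraction over blocks of iterations is used in [3] and in [9].

In this note we prove both corollaries of [3] by comparing the network with a single scalar process,
$$r(k+m)=\Lambda(k)r(k)+c.$$
This is a classical stochastic difference equation [10], and each of its first two moments takes one line to compute. The expansion, the mixed moments and the $\epsilon$-subgradients are then unnecessary. The only other main ingredient is the usual descent inequality for the average [1], [6]. Our contribution is the comparison in Lemma 3.1, which covers the stepsize error along with the disagreement, and the resulting derivation of the stated constants. Every result that we use is proved below.

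*Notations:* We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_2$ for the operator norm. The distance from $x$ to a set $X$ is $\|x-X\|$. A prime denotes transposition, $\mathbf 1$ is the all-ones vector in $\mathbb R^N$, and $J=\mathbf 1\mathbf 1'/N$.

*Paper structure:* Section II describes the model. Section III contains the scalar comparison and the descent inequality. Section IV derives the two bounds and compares the proof with earlier ones.

## II. PROBLEM FORMULATION

### A. Communication model

There are $N\ge2$ agents. At time $k$ they use a random weight matrix $W(k)=(w_{ij}(k))$. Its graph links $i$ and $j$ when $w_{ij}(k)>0$.

*Assumption 2.1:* The matrices $W(k)$ are i.i.d., with values in a finite set of symmetric stochastic matrices with positive diagonals. The graphs that occur with positive probability have a connected union.

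Fix any $m\ge1$ such that the union of $m$ consecutive graphs is connected with positive probability. Every sufficiently large $m$ qualifies. Define
$$\Lambda(k)=\|W(k+m-1)\cdots W(k)-J\|_2,$$
$$\eta=E[\Lambda(k)],\qquad \rho=E[\Lambda(k)^2],\qquad \tau=\frac m{1-\eta}.$$

*Remark 2.1:* These are the moments $\eta$ and $\rho$ of [3, (13)–(14)]. That paper also describes the norm $\Lambda(k)$ as a second largest eigenvalue. This must be read as a singular value, since a product of symmetric matrices need not be symmetric.

### B. Optimization model

Agent $i$ knows a convex function $f_i:\mathbb R^n\to\mathbb R$, and the goal is to minimize $f=\sum_i f_i$. Starting from deterministic points, the agents iterate
$$x_i(k+1)=\sum_{j=1}^N w_{ij}(k)x_j(k)-\alpha d_i(k),\qquad d_i(k)\in\partial f_i(x_i(k)),\tag{1}$$
with a constant stepsize $\alpha>0$ and any measurable choice of subgradients.

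*Assumption 2.2:* There are a scalar $\varphi>0$ and a convex set $C\subseteq\mathbb R^n$ containing all the estimates, such that $\|g\|\le\varphi$ for all $i$, all $x\in C$ and all $g\in\partial f_i(x)$.

*Assumption 2.3:* The function $f$ attains its minimum $f^*$ on a nonempty set $X^*$.

The setting of [3] is the case $C=\mathbb R^n$. Remark 4.1 explains why we allow other sets.

## III. PRELIMINARY RESULTS

Let $\bar x(k)$ and $\bar d(k)$ be the averages of the $x_i(k)$ and of the $d_i(k)$, and put
$$z_i(k)=x_i(k)-\bar x(k),\qquad D(k)=\|\bar x(k)-X^*\|^2.$$
Let $z(k)$ and $d(k)$ be the $N\times n$ matrices with rows $z_i(k)'$ and $d_i(k)'$. Since $JW(k)=W(k)J=J$, iteration (1) gives
$$\bar x(k+1)=\bar x(k)-\alpha\bar d(k),\qquad z(k+1)=W(k)z(k)-\alpha(I-J)d(k).\tag{2}$$

We first recall a standard fact about averaging (compare [11]).

**Proposition 3.1:** Under Assumption 2.1, $\|W(k)\|_2\le1$ and $\rho\le\eta<1$.

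*Proof:* For a realization $W$ of $W(k)$ and $v\in\mathbb R^N$,
$$\|v\|^2-\|Wv\|^2=\sum_{i,j}w_{ij}\big(v_j-(Wv)_i\big)^2\ge0.$$
Because $w_{ii}>0$, equality forces $Wv=v$, and $v_i=v_j$ along every edge. Now $\Lambda(k)$ is the maximum of $\|W(k+m-1)\cdots W(k)v\|$ over unit vectors $v\perp\mathbf 1$. Hence $\Lambda(k)\le1$, with strict inequality whenever the $m$ graphs have a connected union. ∎

We now introduce the comparison process. Let $c=m\alpha\varphi\sqrt N$ and define
$$r(k)=\|z(0)\|+c\quad(0\le k<m),\qquad r(k+m)=\Lambda(k)r(k)+c\quad(k\ge0).\tag{3}$$
The stepsize error will be measured by
$$s(0)=0,\qquad s(k+1)=\frac{\alpha\sqrt N}{2\varphi}\,\|\bar d(k)\|^2\ \le\ \frac{\alpha\varphi\sqrt N}{2}.$$
The part of $d(k)$ that moves the average is orthogonal to the part that creates disagreement. For this reason, one process can bound both errors.

**Lemma 3.1:** Under Assumptions 2.1 and 2.2, on every sample path,
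$$\|z(k)\|+s(k)\le r(k)\qquad(k\ge0).\tag{4}$$

*Proof:* We have
$$\|(I-J)d(k)\|^2=\|d(k)\|^2-N\|\bar d(k)\|^2\le N\big(\varphi^2-\|\bar d(k)\|^2\big)\le N\Big(\varphi-\frac{\|\bar d(k)\|^2}{2\varphi}\Big)^2.$$
So the term $\alpha(I-J)d(k)$ in (2) has norm at most $c/m-s(k+1)$. The weight matrices do not increase norms. Therefore, for $1\le\ell\le m$,
$$\|z(k+\ell)\|+s(k+\ell)\le\|W(k+\ell-1)\cdots W(k)z(k)\|+c.$$
Inequality (4) is clear at time $0$, and taking $k=0$ proves it at times $1,\dots,m-1$. For $\ell=m$, the right-hand side is at most $\Lambda(k)\|z(k)\|+c$, since $Jz(k)=0$. Induction using (3) completes the proof. ∎

To keep track of rates, fix $\sigma\in[\eta^{1/m},1)$. For a real sequence $u$, write
$$u(k)\preceq L\quad\text{if}\quad u(k)\le L+O(q^k)\ \text{ for every } q>\sigma.$$
This says that the excess of $u(k)$ over $L$ tends to zero R-linearly, with R-factor at most $\sigma$. Such relations can be added and multiplied by nonnegative constants.

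**Lemma 3.2:** Let $\ell\ge1$ be an integer and $0\le\lambda\le\sigma^\ell$. If $u(k+\ell)\le\lambda u(k)+v(k)$ for all $k$, and $v(k)\preceq L$, then $u(k)\preceq L/(1-\lambda)$. In particular, under Assumption 2.1,
$$E[r(k)]\preceq\frac c{1-\eta}=\alpha\varphi\tau\sqrt N,\qquad E[r(k)^2]\preceq\frac{c^2(1+\eta)}{(1-\eta)(1-\rho)}.\tag{5}$$

*Proof:* Given $q>\sigma$, take $H\ge0$ with $v(k)\le L+Hq^k$ for all $k$. Choose $H_1\ge H/(q^\ell-\lambda)$ so large that $u(k)\le L/(1-\lambda)+H_1q^k$ for $k<\ell$. By induction, this inequality holds for all $k$.

The variable $r(k)$ depends only on $W(0),\dots,W(k-1)$, so it is independent of $\Lambda(k)$. Thus (3) gives
$$E[r(k+m)]=\eta E[r(k)]+c,$$
$$E[r(k+m)^2]=\rho E[r(k)^2]+2\eta c\,E[r(k)]+c^2.$$
Since $\rho\le\eta\le\sigma^m$, the first assertion applies to these two equations in turn. ∎

The last lemma is the usual descent inequality, with the point at which $f$ is evaluated left free.

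**Lemma 3.3:** Under Assumptions 2.1–2.3, on every sample path and for every $y\in C$,
$$f(y)-f^*\le\frac N{2\alpha}\big(D(k)-D(k+1)\big)+\varphi\sum_{j=1}^N\big(\|x_j(k)-y\|+\|z_j(k)\|\big)+\varphi\sqrt N\,s(k+1).\tag{6}$$

*Proof:* We drop the argument $k$ from the vectors. Let $x^*$ be the point of $X^*$ nearest to $\bar x$. The subgradient inequalities for $f_j$ at $x_j$ and at $y$ give
$$d_j'(\bar x-x^*)\ge f_j(x_j)-f_j(x^*)-\varphi\|z_j\|\ge f_j(y)-f_j(x^*)-\varphi\big(\|x_j-y\|+\|z_j\|\big).$$
Sum over $j$ and substitute into
$$D(k+1)\le\|\bar x-\alpha\bar d-x^*\|^2=D(k)-\frac{2\alpha}N\sum_j d_j'(\bar x-x^*)+\alpha^2\|\bar d\|^2.$$
This gives (6), because $\frac{N\alpha}2\|\bar d\|^2=\varphi\sqrt N\,s(k+1)$. ∎

## IV. MAIN RESULT – CONVERGENCE ANALYSIS

The two bounds follow from (6) with $y=x_i(k)$ and $y=\bar x(k)$, respectively.

**Theorem 4.1:** Under Assumptions 2.1–2.3, for every agent $i$,
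$$\frac1K\sum_{k=0}^{K-1}E[f(x_i(k))]\le f^*+\sqrt N(N+2)\,\alpha\varphi^2\frac m{1-\eta}+O(1/K).$$
Consequently,
$$\liminf_{k\to\infty}E[f(x_i(k))]\le f^*+\sqrt N(N+2)\,\alpha\varphi^2\frac m{1-\eta}.\tag{7}$$

*Proof:* For $y=x_i(k)$, the triangle and Cauchy–Schwarz inequalities bound the sum in (6) by
$$N\|z_i\|+2\sum_{j\ne i}\|z_j\|\le\sqrt{N^2+4(N-1)}\,\|z\|\le(N+2)\|z\|.$$
Add (6) over $k<K$. Using $\sqrt N\le N+2$ and (4), we obtain
$$\sum_{k<K}\big(f(x_i(k))-f^*\big)\le\frac{ND(0)}{2\alpha}+\varphi\sqrt N\,s(K)+(N+2)\varphi\sum_{k<K}r(k).$$
The sequence $s$ is bounded, and $\sum_{k<K}E[r(k)]\le K\alpha\varphi\tau\sqrt N+O(1)$ by (5). Take expectations and divide by $K$. ∎

**Theorem 4.2:** Let Assumptions 2.1–2.3 hold. Suppose that, for some $\mu>0$,
$$f(x)-f^*\ge\mu\|x-X^*\|^2\qquad(x\in C),\tag{8}$$
and that $\alpha\le N/(2\mu)$. Put $\gamma=1-2\alpha\mu/N$ and
$$A=\frac{\alpha^2\varphi^2}{1-\gamma}\big(4\tau\sqrt N+1\big),\qquad B=N\alpha^2\varphi^2(1+2\tau)\frac m{1-\rho},$$
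$$A_0=\frac{\alpha^2\varphi^2}{1-\gamma}(4\tau+1),\qquad B_0=(N-1)\alpha^2\varphi^2(1+\eta)\tau\frac m{1-\rho}.$$
Then, for every agent $i$ and every $q>\max\{\gamma,\eta^{1/m}\}$,
$$E\big[\|x_i(k)-X^*\|^2\big]\le\big(\sqrt{A_0}+\sqrt{B_0}\big)^2+O(q^k),\tag{9}$$
and
$$\big(\sqrt{A_0}+\sqrt{B_0}\big)^2<A+B+\sqrt{AB}.\tag{10}$$
In particular, the expected squared distance converges R-linearly to the interval $[0,A+B+\sqrt{AB}]$, with R-factor at most $\max\{\gamma,\eta^{1/m}\}$.

*Proof:* Take $\sigma=\max\{\gamma,\eta^{1/m}\}$. For $y=\bar x(k)$, the sum in (6) equals $2\sum_j\|z_j\|$, which is at most $2\sqrt N\,r(k)$. With (8) and the bound on $s$, this gives
$$D(k+1)\le\gamma D(k)+\frac{4\alpha\varphi}{\sqrt N}\,r(k)+\alpha^2\varphi^2.$$
Hence $E[D(k)]\preceq A_0$ by Lemma 3.2.

Since $z_i=-\sum_{j\ne i}z_j$, we have $\|z_i\|^2\le(N-1)(\|z\|^2-\|z_i\|^2)$. This is the Laguerre–Samuelson inequality $\|z_i\|^2\le(1-1/N)\|z\|^2$. So (4) and (5) give $E[\|z_i(k)\|^2]\preceq B_0$. With $t=\sqrt{B_0/A_0}$,
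$$\|x_i(k)-X^*\|^2\le\big(\sqrt{D(k)}+\|z_i(k)\|\big)^2\le(1+t)D(k)+(1+1/t)\|z_i(k)\|^2.$$
Taking expectations proves (9).

It remains to compare the constants. Let $\theta=1/\sqrt N$, $a=A_0/A$ and $b=B_0/B$, all of which lie in $(0,1)$. Then
$$a=\theta+\frac{\theta(1-\theta)}{4\tau+\theta}<\theta+\frac{1-\theta^2}{2\tau+1},\qquad b\le1-\theta^2-\frac{1-\theta^2}{2\tau+1}.$$
Thus $a+b<1+\theta-\theta^2\le5/4$, that is, $ab<(1-a)(1-b)+1/4$. It follows that
$$2\sqrt{A_0B_0}<2\sqrt{(A-A_0)(B-B_0)}+\sqrt{AB}\le(A-A_0)+(B-B_0)+\sqrt{AB},$$
which is (10). ∎

### A. Discussion of the results

*Strength of the statements.* Corollary 4.1 of [3] is (7) with an additional term $\alpha\varphi^2/2$ on the right. Corollary 4.2 of [3] is the last sentence of Theorem 4.2 with $C=\mathbb R^n$. Since (10) is strict, the expected squared distance is in fact below $A+B+\sqrt{AB}$ for all large $k$.

The constants stated in [3] are smaller than its displayed argument supports. The proof of its Corollary 4.1 multiplies the cost gap by $2\alpha$, where the dynamics of the average give $2\alpha/N$. Its inequality (29) leads to $2\sqrt{AB}$ rather than $\sqrt{AB}$. The theorems above show that the stated bounds are nevertheless valid. The term $s(k)$ in (4) and the last paragraph of the proof of Theorem 4.2 serve only to reach these smaller constants.

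*What has been simplified.* Squaring the expanded formula for $z(k)$ produces a double sum over matrix products on overlapping time intervals. These products are dependent, and [3, (19)] estimates their mixed moments. Squaring (3) produces three terms, and the two random factors in them are independent. The cost bound also needs no separate result for the average, because (6) applies directly at an agent's estimate.

The mean-square approach of [7], [8] also avoids double sums, but it loses a constant factor. Applied to (3), Young's inequality with its best parameter bounds the limiting second moment by $c^2/(1-\sqrt\rho)^2$. If $W(k)\in\{I,J\}$, then $\rho=\eta$, and this bound is asymptotic to $2B$ as $\eta\to1$. The exact moment equations need no parameter and always give a limit below $B$.

*Remark 4.1:* If Assumption 2.2 and (8) both hold with $C=\mathbb R^n$, then $\|x-X^*\|\le N\varphi/\mu$ for every $x$. This forces the closed convex set $X^*$ to be all of $\mathbb R^n$. The analogous conflict for strongly convex functions is discussed in [12].

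Our proof does not use this degeneracy, and a general set $C$ removes it. For example, let $f_i(x)=\frac12\|x-\xi_i\|^2$, and let $\alpha$ be at most every diagonal weight. Then (1) keeps the estimates in the convex hull $C$ of the points $\xi_i$ and $x_i(0)$. Theorem 4.2 applies with $\mu=N/2$ and any positive $\varphi\ge\operatorname{diam}C$.

## V. CONCLUSIONS

Under i.i.d., jointly connected communication and bounded subgradients, both performance bounds of [3] follow from the scalar recursion (3) and the descent inequality (6). The cost bound uses the mean of the recursion. The distance bound, which requires quadratic growth and $\alpha\le N/(2\mu)$, also uses its second moment. The distribution of the topology enters only through the coefficients $\eta$ and $\rho$ of the two moment equations.
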